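\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{dfn}[theorem]{Definition}

\newcommand{\lppt}{{\ll}}
\newcommand{\rppt}{{\gg}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\frp}{\mathfrak{p}}
\newcommand{\lact}{\mathbin{{\rightharpoonup}}}
\newcommand{\w}[1]{{\mathcal{W}(#1)}}
\newcommand{\pf}{\medskip\noindent{\sc Proof: }}

\title{Finite Rank Realization Theorems \protect\\ For Parametrized Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Grossman and Larson obtained finite parametrized realizations of
learning series that depend on finitely many linear functions of the
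parameters. We allow any algebra of polynomial functions of finite
transcendence degree $r$. Over an algebraically closed field of
characteristic zero, one affine subspace of dimension at most $2r-1$
realizes every series in the family. When the functions are built from
multilinear forms, a finite dimensional subspace suffices over every
field of characteristic zero, and over the reals there is a polynomial
realization with $r+1$ parameters. Both bounds are sharp for every $r$.
\end{abstract}

\section{Introduction}

A model used in data mining often has many more parameters than its
predictions can detect. Take a system that labels a customer with
profile $x\in\bbR^m$ by applying a decision rule to the score
$\sum_j v_j\langle u_j,x\rangle$, where $v_j\in\bbR$ and $u_j\in\bbR^m$.
If the number of latent factors $(u_j,v_j)$ is not limited, the
parameter space is infinite dimensional. No nonzero translation of this
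space preserves the score. Yet the predictions depend only on the $m$
coordinates of $\sum_jv_ju_j$. The redundancy is there, but it is not
linear.

In the framework of Grossman and Larson \cite{GL:2009}, a family of
models $M(a)$ is indexed by a vector space $A$ over a field $k$. Each
model has a classification rate $p^a(h)$ on each labeled learning set
$h$, and so it has a formal series
\[
p^a=\sum_h p^a(h)\,h .
\]
We ask when all of these series can be obtained from a finite
dimensional space of parameters, and how large that space has to be.

The main theorem of \cite{GL:2009} gives a sufficient condition. It is
patterned on the Lie rank condition for state spaces
\cite{Fliess,GL:1992}. Write $p=\sum_\ell p_\ell$, where $p_\ell$ is the
contribution of the label $\ell$.

\begin{theorem}[{\cite[Theorem 5.2]{GL:2009}}]\label{GLthm}
Let $p$ be the series of a model in the family. Suppose that, for each
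label $\ell$, the parameter directions $\beta$ with
$\beta\lact p_\ell=0$ form a closed subspace of finite codimension.
Then $p$ has a realization with a finite dimensional parameter space.
\end{theorem}

We read $\beta\lact p_\ell=0$, as the proof in \cite{GL:2009} does, to
mean that $p_\ell$ does not vary in the direction $\beta$. The
hypothesis thus makes $p^a$ a function of finitely many {\em linear\/}
functions of $a$, and the proof keeps all of them as parameters.

We assume instead that $p^a$ is determined by the values at $a$ of an
algebra $B$ of {\em polynomial\/} functions, of finite transcendence
degree $r\ge1$. The algebra need not be finitely generated, and $p^a$
may depend on these values in any way at all. No topology is used. Our
main result, Theorem~\ref{main}, says the following in characteristic
zero.
\begin{enumerate}
\item If $k$ is algebraically closed, a single affine subspace of $A$
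of dimension at most $2r-1$ realizes all the series $p^a$.
\item If the elements of $B$ are polynomials in multilinear forms, a
finite dimensional subspace realizes them all, over any $k$.
Theorem~\ref{GLthm} is the case of linear forms.
\item If moreover $k=\bbR$, the image of a polynomial map
$\bbR^{r+1}\to A$ realizes them all.
\end{enumerate}
Neither $2r-1$ nor $r+1$ can be lowered, for any $r$. When the values of
$B$ can be recovered from the series, finiteness of $r$ is also
necessary. Over $\bbR$, examples show that the extra hypothesis in~(2)
cannot be omitted, and that the map in~(3) cannot be taken affine.

After fixing notation in Section~2, we pass from $A$ to a finite
dimensional subspace in Section~3. The two sharp bounds are proved in
Section~4, and Section~5 applies them to learning series.

Several other lines of work bear on this question. Reparametrizations
that preserve the image of a finite dimensional model are studied in the
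theory of identifiability \cite{MS}. It is standard, and is used for
example in \cite{HOPY}, that a general affine subspace of dimension $r$
gives a Zariski dense part of the image. The difficulty is to obtain all
of it. Barth and Truong \cite{BT} discuss restricting surjective
polynomial maps to linear subspaces of dimension $r$, and note that
nonlinear subvarieties may be needed. Kusakabe \cite{Kusakabe} obtains
a nonlinear parametrization with $r+1$ complex parameters, by an argument
that needs a point of submersion in every fiber. Fernando
\cite{Fernando} determines the number of variables needed for one
dimensional real polynomial images. To our knowledge the sharp bound
$2r-1$, and the real bound for general $r$, are new even for finite
dimensional $A$.

Section~3 rests on a theorem of Erman, Sam and Snowden \cite{ESS}. Its
lemmas are relatives of the infinite dimensional Chevalley theorem of
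\cite{BDES} and of the universality of tensors of high rank
\cite{KZ,BDDE,LZ}; see also \cite{CY} for multilinear varieties over
infinite fields. We give direct proofs of the forms that we need.

\section{Preliminaries}

Throughout, $k$ has characteristic zero and $A$ is a vector space over
$k$ of any dimension.

We use the notation of \cite{GL:2009}. The event space is
$D=\calI\times\calL\times S$, where $\calI$ is a finite set of profile
identifiers, $\calL$ is a finite set of labels, and $S$ is a monoid
acting on a state space $X$. The words in $D$ form the set $\w{D}$. They
act on learning sets of profiles $\chi=\{(\ell_i,x_i)\}_{i\in\calI}$:
the event $(i,\ell,s)$ replaces the $i$-th pair by $(\ell,x_i\cdot s)$.
Let $\calF$ be the set of classifiers $f:X\to\calL$, and put
\[
\lppt f,\chi\rppt=|\{\,i\mid f(x_i)=\ell_i\,\}|\,/\,|\calI| .
\]
With $\chi$ fixed, a family $M:A\to\calF$ has the series
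$p^a(h)=\lppt M(a),\chi\cdot h\rppt$, $h\in\w{D}$. Our existence results
hold equally for any other set of models and any other pairing.

A {\em polynomial function\/} on $A$ is a finite sum of functions
$a\mapsto\mu(a,\ldots,a)$, where $\mu$ is an $e$-linear form on $A$ and
$e\ge0$. These functions form a graded domain $P(A)$. We write $P_+$ for
its ideal of positive degree and $K$ for its field of fractions. For
$\beta\in A$, let $\beta\lact b$ be the derivative of $b$ in the
direction $\beta$. This makes $P(A)$ a module algebra over the symmetric
Hopf algebra of $A$. (Our directions lie in $A$ and our coordinates in
$A^*$; the notation of \cite{GL:2009} is the reverse.) A {\em polynomial
map\/} $k^n\to A$ is a finite sum $t\mapsto\sum_\alpha t^\alpha v_\alpha$
with $v_\alpha\in A$.

\begin{dfn}
Let $B$ be a subalgebra of $P(A)$. Its {\em rank\/} is its transcendence
degree over $k$. A subset $V\subseteq A$ is {\em sufficient\/} for $B$ if
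for each $a\in A$ there is $a'\in V$ with $b(a')=b(a)$ for all $b\in B$.
\end{dfn}

\begin{lemma}\label{jacobian}
If $B$ is generated by elements $b_h$, its rank is the rank over $K$ of
the matrix $(\beta\lact b_h)_{\beta,h}$. (We identify all infinite
ranks.)
\end{lemma}

\pf
We must show that $b_1,\ldots,b_s$ are algebraically independent exactly
when some $\det(\beta_i\lact b_j)$ is nonzero. In finite dimensions this
is the Jacobian criterion. The determinant condition holds on $A$ exactly
when it holds on some finite dimensional subspace $V$. The same is true
of independence. Indeed, the ideals of relations among the $b_j|_V$ form
a downward directed family of primes of $k[y_1,\ldots,y_s]$. This family
has a least member, which is the ideal of relations on $A$.

\medskip

Suppose that $A=A_1\oplus\cdots\oplus A_d$, and that
$\emptyset\ne I\subseteq\{1,\ldots,d\}$. A {\em multilinear form with
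support $I$\/} is a function of the components $a_i$, $i\in I$, which is
linear in each of them.

\begin{dfn}
The algebra $B$ is of {\em multilinear type\/} if, for some such
decomposition of $A$, it is contained in the algebra generated by the
multilinear forms.
\end{dfn}

This is automatic when $\dim A<\infty$ (take $d=1$). It also holds for
polynomials in the outputs of matrix factorizations, tensor
factorizations, and linear networks, of unlimited width.

A decomposition of $A$ gives $P(A)$ a grading by multidegree. We call a
set of multihomogeneous elements of $P_+$ {\em independent\/} if it is
linearly independent modulo $P_+^2$. For multilinear forms this has the
following meaning:
\begin{quote}
$(*)$\quad for each $I$, the forms with support $I$ are linearly
independent modulo the span of the products of two multilinear forms
whose supports partition $I$.
\end{quote}

\begin{theorem}[{\cite[Theorems 1.2 and 2.2]{ESS}}]\label{ESSthm}
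Let $R$ be a commutative, nonnegatively graded algebra with $R_0=k$.
Suppose that each nonzero homogeneous element of $R_+$ has nonzero image
under some homogeneous derivation of negative degree. Then $R$ is the
polynomial ring on any set of homogeneous elements giving a basis of
$R_+/R_+^2$.
\end{theorem}

This applies to $P(A)$, since $(\beta\lact b)(\beta)=e\,b(\beta)$ for $b$
homogeneous of degree $e$. Thus every independent set extends to an
independent set of free generators of $P(A)$.

\section{Construction of the parameter space}

In this section we show that finite rank produces a finite dimensional
space of parameters. We do not yet estimate its dimension.

\begin{theorem}\label{finite}
Let $B$ be a subalgebra of $P(A)$. Suppose that $k$ is algebraically
closed, or that $B$ is of multilinear type. Then these conditions are
equivalent:
\begin{enumerate}
\item $B$ has finite rank;
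\item some finite dimensional subspace of $A$ is sufficient for $B$;
\item the image of some polynomial map $\psi:k^n\to A$ is sufficient for
$B$.
\end{enumerate}
For arbitrary $k$ and $B$, condition~(3) implies that $B$ has rank at
most $n$.
\end{theorem}

\pf
Clearly (2) implies (3). If (3) holds, then $b\mapsto b\circ\psi$ embeds
$B$ in $k[t_1,\ldots,t_n]$. This gives (1) and the last assertion.

Now assume (1), and choose an independent set of free generators of
$P(A)$. A transcendence basis chosen in $B$ involves only finitely many
of them, say $\xi_1,\ldots,\xi_n$. An element that involves any other
generator is transcendental over $k[\xi_1,\ldots,\xi_n]$. Hence
\[
B\subseteq k[\xi_1,\ldots,\xi_n].
\]
By comparing multidegrees we see that a multilinear form involves only
multilinear generators. So if $B$ is of multilinear type, the $\xi_j$ are
independent multilinear forms.

Let $\xi=(\xi_1,\ldots,\xi_n):A\to k^n$. It is enough to find a finite
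dimensional subspace $V$ with $\xi(V)=\xi(A)$. The first lemma does this
for algebraically closed fields, and the next two do it for multilinear
forms.

\begin{lemma}\label{chevalley}
If $k$ is algebraically closed, then $\xi(V)=\xi(A)$ for some finite
dimensional subspace $V$.
\end{lemma}

\pf
We show by Noetherian induction that for each closed $Y\subseteq k^n$
there is a finite dimensional $V$ with $\xi(V)\cap Y=\xi(A)\cap Y$.

The set $\xi^{-1}(Y)$ is defined by finitely many polynomial functions.
By B\'ezout's inequality, the number of irreducible components of
$V\cap\xi^{-1}(Y)$ is bounded in terms of the number and degrees of these
functions, independently of $V$. The same bound holds for the closure
$Y_V$ of $\xi(V)\cap Y$. Let $c_j$ be the number of components of $Y_V$
of dimension $j$. The vector $(c_n,\ldots,c_0)$ takes finitely many
values, and a strict inclusion of closed sets increases it in the
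lexicographic order. Choose $V_0$ for which it is largest. Then
$Y_V=Y_{V_0}$ for all $V\supseteq V_0$, so
$\xi(A)\cap Y\subseteq Y_{V_0}$.

If $Y_{V_0}$ is empty we are done. Otherwise, by Chevalley's theorem, the
closure $Y'$ of $Y_{V_0}\setminus\xi(V_0)$ is a proper closed subset of
$Y$. If $V'$ serves for $Y'$, then $V_0+V'$ serves for $Y$. This proves
the lemma.

\begin{lemma}\label{nullst}
Let $\xi_1,\ldots,\xi_n$ be independent multilinear forms on
$A=A_1\oplus\cdots\oplus A_d$, and let $c\in k^n$. The polynomial
functions vanishing on $Z=\xi^{-1}(c)$ form the ideal
$\frp=(\xi_1-c_1,\ldots,\xi_n-c_n)$. In particular $Z$ is not empty.
\end{lemma}

\pf
We use induction on $d$, the case $d=0$ being trivial. Write
$A=A'\oplus A_d$, $a=(a',a_d)$, $P=P(A)$, and $P'=P(A')\subseteq P$.
Number the forms so that $\xi_1,\ldots,\xi_s$ are those involving $a_d$.
The others define a set $Z'\subseteq A'$ and an ideal
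$\frp'\subseteq P'$. By $(*)$ and induction, $Z'$ is nonempty and
$\frp'$ is its ideal.

Extend the $\xi_j$ to an independent set of free generators of $P$. The
generators of degree zero in $a_d$ generate $P'$. Therefore $\frp$ is
prime, $\frp\cap P'=\frp'$, and the images of $\xi_1,\ldots,\xi_s$ in
$P/\frp'P$ are algebraically independent over $P'/\frp'$.

We first claim that
\begin{equation}\label{cylinder}
\mbox{if $F\in P$ vanishes on $Z'\times A_d$, then $F\in\frp'P$.}
\end{equation}
We may assume that $F$ is homogeneous of degree $e$ in $a_d$. Let
$m=\deg F$, and let $W$ be the space of elements of $\frp'$ of degree at
most $m$. Polarization in $a_d$ gives an $e$-linear map $\Phi:A_d^e\to W$
with $F(a',v)=\Phi(v,\ldots,v)(a')$. Since the $\xi_j$ are free
generators, each $q\in W$ can be written as
$\sum_{j>s}g_j(q)(\xi_j-c_j)$ with $g_j(q)\in P'$ of degree at most $m$.
Using a basis of $W$, we may take the maps $g_j$ to be linear. The
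functions $(a',v)\mapsto g_j(\Phi(v,\ldots,v))(a')$ then belong to $P$,
and (\ref{cylinder}) follows.

Next let $t$ be the largest rank, for $a'\in Z'$, of the linear forms
$\xi_1(a',-)$, \ldots, $\xi_s(a',-)$ on $A_d$. After renumbering, there
are $v_1,\ldots,v_t\in A_d$ with
\[
\Delta=\det\bigl(\xi_i(a',v_j)\bigr)_{i,j\le t}\in P'\setminus\frp',
\]
where $\Delta=1$ if $t=0$. Suppose that $t<s$. The determinant formed
from $\xi_1,\ldots,\xi_{t+1}$ and the vectors $v_1,\ldots,v_t,a_d$
vanishes on $Z'\times A_d$, so it lies in $\frp'P$. It is a $P'$-linear
combination of $\xi_1,\ldots,\xi_{t+1}$ in which $\xi_{t+1}$ has
coefficient $\Delta$. This contradicts algebraic independence. Hence
$t=s$.

Where $\Delta\ne0$, let $\tau_1,\ldots,\tau_s$ solve the equations
$\sum_j\xi_i(a',v_j)\tau_j=\xi_i(a)-c_i$ for $i\le s$, and put
$\rho(a)=a-\sum_j\tau_jv_j$. If $a'\in Z'$, then $\rho(a)\in Z$. Let $F$
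vanish on $Z$ and have degree $m$. By Cramer's rule and Taylor's formula,
$\Delta^m\cdot(F\circ\rho)$ agrees, where $\Delta\neq0$, with an element
$F_1\in P$ satisfying $F_1\equiv\Delta^mF$ modulo $\frp$. Now
$\Delta F_1$ vanishes on $Z'\times A_d$, so (\ref{cylinder}) gives
$\Delta^{m+1}F\in\frp$. As $\frp$ is prime and $\Delta\notin\frp$, we
have $F\in\frp$. This proves the lemma.

\begin{lemma}\label{section}
If $\xi_1,\ldots,\xi_n$ are independent multilinear forms, there is an
affine map $\sigma:k^n\to A$ with $\xi\circ\sigma=\mathrm{id}$.
\end{lemma}

\pf
Let $I_j$ be the support of $\xi_j$. Decompose the direct sum of $n$
copies of $A$ into $nd$ summands, with components $a_{i,t}\in A_i$ for
$1\le t\le n$. For each $j$ and each map $\theta:I_j\to\{1,\ldots,n\}$,
put
\[
\xi_{j,\theta}=\xi_j\bigl((a_{i,\theta(i)})_{i\in I_j}\bigr).
\]
The support of this form is the graph of $\theta$. By $(*)$, the
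$\xi_{j,\theta}$ are independent. By Lemma~\ref{nullst} we can choose the
$a_{i,t}$ so that $\xi_{j,\theta}=1$ when $\theta$ is constant with value
$j$, and $\xi_{j,\theta}=0$ otherwise. Pick $i_t\in I_t$ for each $t$.
For $y\in k^n$, put $z_{i,t}=y_t$ if $i=i_t$, and $z_{i,t}=1$ otherwise.
Then $\sigma(y)=\sum_{i,t}z_{i,t}a_{i,t}$ is affine in $y$, and
\[
\xi_j(\sigma(y))=\prod_{i\in I_j}z_{i,j}=y_j .
\]
This proves the lemma.

\medskip

Lemmas~\ref{chevalley} and~\ref{section} show that (1) implies (2) in
the two cases, and Theorem~\ref{finite} is proved.

\begin{rmk}\label{realfail}
{\rm
Over $\bbR$, finite rank alone is not enough. On the space of finitely
supported sequences let $b_1=\sum_ja_j^2$ and $b_2=\sum_ja_j^2/j$. On any
finite dimensional subspace, $b_2\ge b_1/N$ for some $N$. This inequality
fails at the $(N+1)$-st basis vector. So no such subspace, and hence no
image of a polynomial map $\bbR^n\to A$, is sufficient for
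$\bbR[b_1,b_2]$.
}
\end{rmk}

\section{The number of parameters}

We now consider a polynomial map $\varphi:k^N\to k^m$. Its {\em rank\/}
is the rank of the algebra generated by its components, which is the
dimension of the Zariski closure of its image.

\begin{theorem}\label{affine}
Let $k$ be algebraically closed and let $r\ge1$.
\begin{enumerate}
\item If $\varphi:k^N\to k^m$ has rank at most $r$, then
$\varphi(V)=\varphi(k^N)$ for some affine subspace $V$ of dimension at
most $2r-1$.
\item There is a surjective polynomial map $k^{2r-1}\to k^r$ which is not
surjective on any proper affine subspace.
\end{enumerate}
\end{theorem}

\pf
For part~(1) it suffices to show that, when $N\ge2r$, some affine
hyperplane meets every nonempty fiber $F_y=\varphi^{-1}(y)$. Let $E$ be
the space of affine functions on $k^N$, of dimension $N+1$. For
$y\in\varphi(k^N)$, let $E_y$ be the set of $\lambda\in E$ having no zero
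on $F_y$. By Chevalley's theorem,
\[
\Gamma=\{\,(y,\lambda)\mid y\in\varphi(k^N),\ \lambda\in E_y\,\}
\]
is constructible. We will show that its projection to $E$ is not dense.
Any nonconstant $\lambda$ outside the projection then defines the
required hyperplane.

\begin{lemma}\label{units}
We have $\dim E_y\le r+1$. If equality holds, every irreducible component
of $F_y$ is an affine subspace of dimension $N-r$.
\end{lemma}

\pf
Let $C$ be a component of $F_y$, and let $c$ be the codimension of its
affine hull. Since $\dim C\ge N-r$, we have $c\le r$, with equality only
if $C$ is an affine subspace of dimension $N-r$.

Each $\lambda\in E_y$ restricts to a unit on $C$, and we apply
Rosenlicht's classical argument for units. On the normalization of the
projective closure of $C$, the divisor of a unit is supported on the
finitely many prime divisors at infinity. The orders along these divisors
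therefore determine the unit up to a scalar. A valuation trivial on $k$
takes only finitely many values on a finite dimensional space of
functions. So the restrictions of the elements of $E_y$ lie on finitely
many lines. The kernel of the restriction map on $E$ has dimension $c$,
whence $\dim E_y\le c+1$. This proves the lemma.

\medskip

It follows that $\dim\Gamma\le2r+1$, and we are done unless $N=2r$ and
$\dim\Gamma=2r+1$. In that case the irreducible variety
$Y=\overline{\varphi(k^N)}$ has dimension $r$, and $\dim E_y=r+1$ for all
$y$ in a dense open subset $Y_0$ of $Y$. Over $Y_0$, all components of
the fibers are affine $r$-planes. To remove the last dimension we use the
fact that these planes have no focal points.

\begin{lemma}\label{focal}
In this case there are a dense open subset $Y_1\subseteq Y_0$ and a
proper closed subset of $E$ which contains $E_y$ for all $y\in Y_1$.
\end{lemma}

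\pf
The differential of $\varphi$ has rank at most $r$ everywhere, and rank
$r$ at a general point. Choose affine coordinates $(u,z)\in k^r\times k^r$
such that $\varphi(0,0)\in Y_0$ and the partial differential
$\varphi_u(0,0)$ is injective. Let $U$ be the nonempty open set of
$u\in k^r$ for which the same two conditions hold at $(u,0)$. For $u\in U$
the kernel of $d\varphi$ at $(u,0)$ is $\{(T(u)z,z)\mid z\in k^r\}$, where
$T$ is a matrix of regular functions on $U$. The fiber through $(u,0)$
contains an $r$-plane through that point, whose direction must be this
kernel. Thus
\[
\varphi(u+T(u)z,\,z)=\varphi(u,0)\qquad(u\in U,\ z\in k^r).
\]
Fix $u$, and define a square matrix $Q(z)$, linear in $z$, by
$Q(z)\tau=(\partial_\tau T)(u)z$. Differentiating the identity with
respect to $u$ gives
\[
\varphi_u(u+T(u)z,\,z)\,\bigl(1+Q(z)\bigr)=\varphi_u(u,0).
\]
The right side is injective. Hence $1+Q(z)$ is invertible for every
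$z\in k^r$.

An affine function with no zero on our plane is constant on it. Its
linear part is therefore
\[
G(u,\eta)=(\eta,\,-\eta T(u))
\]
for some row vector $\eta\in k^r$. The differential of
$G:U\times k^r\to k^{2r}$ at $(u,\eta)$ is invertible exactly when
$\tau\mapsto\eta\,(\partial_\tau T)(u)$ is invertible, that is, when the
bilinear form $(\tau,z)\mapsto\eta Q(z)\tau$ is nondegenerate. If this
were so, then $\eta\ne0$, and $\eta Q(z)=-\eta$ for some $z$. But then
$\eta(1+Q(z))=0$, which is impossible. So $dG$ is nowhere invertible. In
characteristic zero this implies that the image of $G$ is not dense.

Finally, $\varphi(U\times\{0\})$ has dimension $r$, so it contains a
dense open subset $Y_1$ of $Y$. For $y\in Y_1$, every element of $E_y$
has its linear part in the image of $G$. This proves the lemma.

\medskip

The part of $\Gamma$ over $Y\setminus Y_1$ has dimension at most
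$(r-1)+(r+1)<\dim E$. Together with Lemma~\ref{focal}, this proves
part~(1).

For part~(2), define polynomials $g_0,\ldots,g_{r-1}$ in $u\in k^{r-1}$
by
\[
\sum_{j=0}^{r-1}g_j(u)\,s^jt^{r-1-j}
=\prod_{i=1}^{r-1}\bigl((u_i^2+1)s+u_it\bigr).
\]
No factor on the right is ever zero, and each factor can be made
proportional to any given nonzero linear form. Binary forms split into
linear factors. So the row vector $g(u)$ is never zero, and every nonzero
row vector is proportional to some $g(u)$. The map
\[
\varphi:k^{r-1}\times k^r\to k^r,\qquad\varphi(u,z)=(u,\,g(u)z)
\]
is therefore surjective. Consider a hyperplane $\alpha u+\eta z=c$. If
$\eta=0$, some value of $u$ does not occur on it. If $\eta\ne0$, choose
$u$ with $g(u)$ proportional to $\eta$. For this $u$, the function
$g(u)z$ takes just one value on the hyperplane. In neither case is the
restriction surjective, and Theorem~\ref{affine} is proved.

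\medskip

We turn to the real numbers. We will twice use the polynomial
\[
\omega(s,t)=(st-1)^2+s^2,
\]
whose image is the open half line $(0,\infty)$.

\begin{rmk}\label{noaffine}
{\rm
Over $\bbR$ the rank gives no bound for affine subspaces. Let
\[
\varphi=\omega(s,t_1)+\sum_{j=2}^N(t_j-t_1^j)^2,
\]
which has rank one and infimum zero on $\bbR^{N+1}$. Suppose that
$\varphi\to0$ along a sequence in a hyperplane
$\alpha s+\sum_j\eta_jt_j=c$. Then $s\to0$, $|t_1|\to\infty$, and
$\sum_j\eta_jt_1^j\to c$. This forces $\eta=0$ and $c=0$, so the
hyperplane is $s=0$, where $\varphi\ge1$. Thus no proper affine subspace
gives the whole image.
}
\end{rmk}

A bound reappears if we allow a polynomial substitution of parameters.

\begin{theorem}\label{real}
Let $r\ge1$.
\begin{enumerate}
\item If $\varphi:\bbR^N\to\bbR^m$ has rank at most $r$, there is a
polynomial map $\psi:\bbR^{r+1}\to\bbR^N$ such that $\varphi\circ\psi$ and
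$\varphi$ have the same image.
\item The set
$\Omega=\{\,y\in\bbR^r\mid y_1,\ldots,y_r>0,\ y_1\cdots y_r>1\,\}$
is a polynomial image of some $\bbR^N$, but not of $\bbR^r$.
\end{enumerate}
\end{theorem}

\pf
The map $\varphi$ has a semialgebraic section over its image
\cite[Chapter~6]{vdD}. Semialgebraic maps do not raise dimension, and
Zariski closure preserves it \cite[Section~2.8]{BCR}. So there is a real
algebraic set $Z$ of dimension at most $r$ with
$\varphi(Z)=\varphi(\bbR^N)$. Part~(1) now follows from the next lemma.
As in \cite{Kusakabe}, the map is put together from maps on disjoint
hypersurfaces, though here they need not be hyperplanes.

\begin{lemma}\label{cover}
A real algebraic set $Z\subseteq\bbR^N$ of dimension at most $r\ge0$ is
contained in the image of a polynomial map $\bbR^{r+1}\to\bbR^N$.
\end{lemma}

\pf
For $r=0$ use Lagrange interpolation. For $r\ge1$ we use induction, and
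we may assume that $\dim Z=r$. Let $Z_1$ be the union of the components
of dimension $r$, and let $R$ be its ring of polynomial functions. By
Noether normalization, $R$ is finite over a polynomial subring
$\bbR[x]=\bbR[x_1,\ldots,x_r]$. The ring $R$ is reduced, and each of its
minimal primes meets $\bbR[x]$ in zero. So $R$ embeds in
$R\otimes_{\bbR[x]}\bbR(x)$, which is a finite product of finite
separable extensions of the infinite field $\bbR(x)$.

Such an algebra is generated by a single element $y$. After clearing a
denominator and adding a constant, we may assume that $y$ lies in $R$ and
is invertible in the product. By Gauss's lemma its minimal polynomial
$\mu(x,T)$ lies in $\bbR[x][T]$, and $\mu_0=\mu(x,0)$ is nonzero. Choose
a nonzero $g\in\bbR[x]$, divisible by $x_1\mu_0$, and a vector $q$ of
polynomials such that
\[
g(x(a))\,a=q(x(a),y(a))\qquad(a\in Z_1).
\]
Because $\mu_0$ divides $g$, there is a polynomial $\gamma(x,w)$ with
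\[
\mu(x,g^2w)=\mu_0\cdot(1-g\gamma).
\]

Let $Z'$ be the union of the zero set of $g$ in $Z_1$ and the components
of $Z$ of dimension less than $r$. Then $\dim Z'\le r-1$, so $Z'$ lies in
the image of a polynomial map $\psi':\bbR^r\to\bbR^N$. Define
\[
\psi(x,w)=g\gamma^2\,q(x,g^2w)+(1-g\gamma)\,\psi'(x_2,\ldots,x_r,w).
\]
On the hyperplane $x_1=0$ we have $g=0$ and $\psi=\psi'$, so the image of
$\psi$ contains $Z'$. If $a\in Z\setminus Z'$, put $x=x(a)$ and
$w=y(a)/g(x)^2$. Then $\mu(x,g^2w)=0$ and $\mu_0(x)\neq0$. Hence
$g\gamma=1$, and $\psi(x,w)=q(x,y(a))/g(x)=a$. This proves the lemma.

\medskip

We now prove part~(2). By Gaussian elimination, $SL_r(\bbR)$ is the image
of a polynomial map, given by a fixed product of elementary matrices with
variable entries. Send a matrix in $SL_r(\bbR)$ with rows
$v_1,\ldots,v_r$, together with $(s,t)\in\bbR^2$, to
\[
(1+\omega(s,t))\,\bigl(|v_1|^2,\ldots,|v_r|^2\bigr).
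\]
This point lies in $\Omega$ by Hadamard's inequality, and the diagonal
matrices already give all of $\Omega$.

Suppose that $F:\bbR^r\to\bbR^r$ is polynomial with image $\Omega$. We
use Jelonek's principle that the asymptotic values of such a map are
covered by polynomial curves \cite{Jelonek}. It was applied to polynomial
images in \cite{FG}, and the rescaling below follows \cite{JL}.

Let $\Sigma$ be the set of limits of sequences $F(x_\nu)$ with
$|x_\nu|\to\infty$. Since $\Omega$ is open, its boundary lies in $\Sigma$.
The components of $F$ are algebraically independent, so each coordinate
of $x$ satisfies a nontrivial polynomial equation over $\bbR[F]$. The
product of the leading coefficients of these equations gives a nonzero
$\lambda\in\bbR[y]$ which vanishes on $\Sigma$. Write
$\lambda=\pi^e\lambda_1$, where $\pi=y_1\cdots y_r-1$ does not divide
$\lambda_1$. The boundary of $\Omega$ is Zariski dense in the irreducible
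complex hypersurface $\pi=0$. So it contains a point $y^*$ with
$\lambda_1(y^*)\ne0$.

Choose $x_\nu$ with $|x_\nu|\to\infty$ and $F(x_\nu)\to y^*$, and put
\[
c_\nu(t)=F((1-t)x_\nu)-F(x_\nu).
\]
These curves have bounded degree, $c_\nu(0)=0$, and
$c_\nu(1)\to F(0)-y^*\ne0$. Give a curve the norm equal to the sum of the
norms of its coefficients. For some $\delta>0$ and all large $\nu$ we
have $\|c_\nu\|\ge\delta$, so there is $\rho_\nu\in(0,1]$ such that
$c_\nu(\rho_\nu t)$ has norm $\delta$. A subsequence of these rescaled
curves converges to a nonconstant polynomial curve $c$ with $c(0)=0$.

For $|t|\le1/2$ the points $(1-\rho_\nu t)x_\nu$ tend to infinity, so
$y^*+c(t)\in\Sigma$. Thus $\lambda(y^*+c(t))$ is the zero polynomial.
Since $\lambda_1(y^*)\ne0$, so is $\pi(y^*+c(t))$. The components of
$y^*+c(t)$ are then polynomials with product $1$, and so they are
constant. This contradiction finishes the proof of Theorem~\ref{real}.

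\section{Parametrized realizations}

We return to a family of models $M:A\to\calF$ and its series $p^a$. We
require of a realization that it use only models in the given family, and
that it produce all of their series at once. Such a realization is in
particular $A$-finite in the sense of \cite{GL:2009}.

\begin{dfn}
A {\em realization of $M$ with $n$ parameters\/} is a family
$M\circ\psi$, where $\psi:k^n\to A$ is a polynomial map and
\[
\{\,p^{\psi(t)}\mid t\in k^n\,\}=\{\,p^a\mid a\in A\,\}.
\]
It is {\em affine\/} if $\psi$ is affine. A subalgebra $B\subseteq P(A)$
{\em determines\/} the series of $M$ if
\[
b(a)=b(a')\mbox{ for all }b\in B\quad\Longrightarrow\quad p^a=p^{a'}.
\]
It determines them {\em exactly\/} if the converse also holds.
\end{dfn}

For example, suppose that $M(a)$ labels a profile $x$ by applying a fixed
rule to scores $g_j(a,x)$ which are polynomial in $a$. The scores at the
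profiles reachable from $\chi$ then generate an algebra which determines
the series. An algebra of rank zero consists of constants, and we leave
this case aside.

\begin{theorem}\label{main}
Suppose that the series of $M:A\to\calF$ are determined by an algebra $B$
of finite rank $r\ge1$.
\begin{enumerate}
\item If $k$ is algebraically closed, $M$ has an affine realization with
at most $2r-1$ parameters.
\item If $B$ is of multilinear type, $M$ has an affine realization with
finitely many parameters.
\item If $B$ is of multilinear type and $k=\bbR$, then $M$ has a
realization with $r+1$ parameters.
\end{enumerate}
The bounds $2r-1$ and $r+1$ are best possible for every $r$. Conversely,
if $M$ has a realization with $n$ parameters, then any algebra which
determines its series exactly has rank at most $n$.
\end{theorem}

Part~(2) contains Theorem~\ref{GLthm}. Under the hypothesis of that
theorem, the directions annihilating every $p_\ell$ form a subspace $L$
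of finite codimension, since $\calL$ is finite. The linear forms
vanishing on $L$ generate an algebra of finite rank and multilinear type,
with $d=1$, which determines the series.

\pf
If $\psi(k^n)$ is sufficient for $B$, then $M\circ\psi$ is a realization.
When $B$ determines the series exactly, the converse holds too. So
part~(2) and the last assertion follow from Theorem~\ref{finite}.

In parts~(1) and~(3), Theorem~\ref{finite} gives a sufficient subspace
$V\cong k^N$. By the Hilbert basis theorem, the ideal of $P(V\oplus V)$
generated by the functions $b(a)-b(a')$, $b\in B$, is generated by those
coming from finitely many elements $b_1,\ldots,b_m$. The map
$\varphi=(b_1,\ldots,b_m):V\to k^m$ has rank at most $r$, and every subset
of $V$ which it maps onto $\varphi(V)$ is sufficient for $B$. Now apply
the first parts of Theorems~\ref{affine} and~\ref{real}.

For sharpness, let $\varphi:A\to k^m$ have polynomial components. Take
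one profile identifier $i$, the labels $0$ and $1$, and $X=k^m$. Let $S$
be the free monoid on the set $k^m$, where the letter $s$ sends every
state to $s$. Let $M(a)$ give the label $1$ to $\varphi(a)$ and the label
$0$ to all other states. Then $p^a((i,1,s))=1$ exactly when
$s=\varphi(a)$. So the algebra generated by the components of $\varphi$
determines the series exactly. Taking the maps in the second parts of
Theorems~\ref{affine} and~\ref{real}, which have rank $r$, we see that
neither bound can be lowered. This proves Theorem~\ref{main}.

\medskip

The same construction turns Remarks~\ref{realfail} and~\ref{noaffine}
into families of classifiers. Thus multilinear type cannot be omitted
from parts~(2) and~(3), and the realization in part~(3) cannot be required
to be affine.

For some pairings, such as the mean squared error of a polynomial score,
the coefficients $p(h):a\mapsto p^a(h)$ are themselves polynomial
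functions. The series $\beta\lact p=\sum_h(\beta\lact p(h))\,h$ then have
coefficients in $K$. The hypothesis of Theorem~\ref{GLthm} makes their
span over $k$ finite dimensional. Taking the span over $K$ gives a
condition which is necessary as well as sufficient.

\begin{corollary}
Suppose that every $p(h)$ lies in $P(A)$. Suppose also that $k$ is
algebraically closed, or that the $p(h)$ generate an algebra of
multilinear type. Then $M$ has an affine realization with finitely many
parameters if and only if
\[
\dim_K\sum_{\beta\in A}K\,(\beta\lact p)<\infty .
\]
In that case, a series $q$ which agrees with some $p^a$ on each finite
subset of $\w{D}$ is itself of the form $p^a$.
\end{corollary}

\pf
The algebra generated by the $p(h)$ determines the series exactly, and by
Lemma~\ref{jacobian} its rank is the displayed dimension. So the
equivalence follows from Theorem~\ref{main}. If $M\circ\psi$ is a
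realization, the Zariski closed sets
$\{\,t\in k^n\mid p^{\psi(t)}(h)=q(h)\,\}$ have the finite intersection
property. Since $k^n$ is a Noetherian space, they have a common point.

\end{document}
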